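# Short Proofs for Domain Annotation using Browse Trails

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Panigrahi and Gollapudi (WSDM 2011) studied how to label web domains with product keywords using only browse trails. For the model in which each domain has one true keyword, they proved that exact recovery can be impossible even under three regularity assumptions. They also proved that, under these assumptions, one can compute short candidate lists that are complete and sound at every domain whose keyword has importance above a threshold $\theta$.

We give simpler, self-contained proofs of both results. Impossibility follows from inspecting one $2\times4$ matrix, and holds for all uniformity parameters $0<\alpha<1<\delta$, even with strict positive bias and exact proportionality. The list guarantee follows from one ratio inequality and a count of large entries. Under $(\alpha,\delta)$-uniformity and $(\beta,\gamma)$-proportionality, this proof also raises the attainable soundness threshold from $(\alpha\beta\theta/(\gamma\delta))^2$ to $(\alpha\theta/\delta)^2$, and lowers the bound on average list size from $\gamma/(\alpha\beta\theta)$ to $1/(\alpha\beta\theta)$.

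**Categories and Subject Descriptors:** H.3 [Information Storage and Retrieval]

**General Terms:** Algorithms, Theory

**Keywords:** Browse Trails, List Annotation, Streaming Algorithms

## 1. INTRODUCTION

A shopper who cannot find the brand she asked for will often accept another. To learn which substitutions are acceptable, Panigrahi and Gollapudi [7] proposed following the web domains that users visit after a query. If we know which brand each domain is about, these visits show how often an interest in one brand leads to another. The central task is therefore to recover the labels of the domains from the traffic alone.

A small example shows the obstacle. Suppose that `Nikon` queries lead to four domains 103, 102, 101 and 100 times, and `Canon` queries lead to the same domains 100, 101, 102 and 103 times. The Nikon domains could be the first and second, or they could be the first and third. In both cases each brand has half of the domains, each brand sends most of its traffic to its own domains, and every count is within one percent of its group's average. The data cannot decide between the two.

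The remedy in [7] is to give each domain a list of candidates. The main result of that paper thus has two parts, for domains having one true keyword each.

- *Exact annotation is impossible* in general, even under the positive bias, uniformity and proportionality assumptions [7, Theorem 1].
- *List annotation is possible* under these assumptions. The lists are short on average. When the true keyword of a domain is sufficiently important, its list contains that keyword, and contains only keywords similar to it [7, Theorems 2–5].

**Our Contributions.** We prove both parts at full strength, directly from the definitions.

The impossibility proof in [7] takes $2k$ domains and moves one of them from one class to the other. This unbalances the classes, so the three assumptions impose competing constraints. To meet them, the proof confines a traffic ratio to an interval, solves a quadratic inequality in $k$ to make the interval nonempty, enlarges $k$ for proportionality, and fits $\delta$ to the outcome. We *exchange two domains in a nearly constant matrix*. Class sizes do not change, so proportionality is exact. All entries are close, so uniformity holds for every grouping. No constraints remain to be solved, and the result holds for every $\delta>1$ rather than for some $\delta>1$ (Theorem 1).

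For list annotation we keep the two filters of [7] and shorten their analysis (Theorem 2). The original analysis uses proportionality to replace an unknown class size by a query frequency, and then bounds a normalized score separately for completeness and for soundness. We observe that *the class size cancels when two keywords are compared at the same domain*. This leaves a single inequality, which gives both properties and explains the better soundness threshold. The size bound needs only the total weight of the data. The same argument yields the streaming guarantees of [7], including those whose proofs were omitted there (Theorem 3). We do not treat the separate mixed-content model of [7, Section 4].

## 2. MODEL AND PROBLEM DEFINITION

All definitions in this section come from [7]. There is a set $P$ of $m$ domains, a set $Q$ of $n$ keywords, and an unknown labeling $I:P\to Q$. Write $P_q=I^{-1}(q)$ and $m_q=|P_q|$.

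A browse trail consists of a query keyword and a sequence of visited domains. Each visit has a positive weight, and the first has weight 1. Let $f_{qp}\ge0$ be the total weight of visits to $p$ on trails with keyword $q$. Every nonnegative integer matrix $f$ can be realized by trails of length one. Put
$$n_q=\sum_{p\in P}f_{qp},\qquad F=\sum_{q\in Q}n_q,\qquad a_{qp}=\frac{f_{qp}}{n_q}.$$
Only keywords that occur in the data are included, so $n_q>0$.

**Similarity and Importance.** The *similarity* of keyword $r$ to keyword $q$ is the share of the traffic of $r$ that goes to $P_q$:
$$s_{rq}=\sum_{p\in P_q}a_{rp}\in[0,1].$$
The *importance* of $q$ is $s_{qq}$.

### 2.1 Assumptions

Throughout, $0<\alpha,\beta\le1\le\gamma,\delta$.

**Positive Bias.** For all $r\ne q$, we have $s_{qq}\ge s_{qr}$. We call the bias *strict* if all these inequalities are strict.

**Uniformity.** The $(\alpha,\delta)$-uniformity property says that, for $p\in P_q$, the entry $f_{rp}$ lies between $\alpha$ and $\delta$ times the average of row $r$ over $P_q$. That average is $s_{rq}n_r/m_q$, so the property reads
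$$\alpha s_{rq}\le m_q\,a_{rp}\le\delta s_{rq}\qquad(q,r\in Q,\ p\in P_q).\tag{1}$$

**Proportionality.** The $(\beta,\gamma)$-proportionality property is
$$\beta\,\frac{m_q}{m}\le\frac{n_q}{F}\le\gamma\,\frac{m_q}{m}\qquad(q\in Q).\tag{2}$$

Even together, these assumptions do not determine the labeling.

**THEOREM 1.** *For all $0<\alpha<1<\delta$ and $0<\beta\le1\le\gamma$, there is a set of browse trails for which two different labelings both satisfy strict positive bias, $(\alpha,\delta)$-uniformity and $(\beta,\gamma)$-proportionality. Hence $I$ cannot in general be inferred from the trails.*

PROOF. Choose a positive integer $N$ large enough that $\alpha\le\frac{N}{N+3}$ and $\frac{N+3}{N}\le\delta$. With keywords $1,2$ as rows and four domains as columns, take
$$f=\begin{pmatrix}N+3&N+2&N+1&N\\ N&N+1&N+2&N+3\end{pmatrix},\qquad I=(1,1,2,2),\qquad I'=(1,2,1,2).$$
Both labelings have all three properties.

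- *Positive bias.* Each row sums to $4N+6$. The keyword's own domains receive $2N+5$ under $I$ and $2N+4$ under $I'$, which is more than half in both cases.
- *Uniformity.* Every entry, and hence every average of entries, lies in $[N,N+3]$. The ratio of an entry to an average therefore lies in $[\alpha,\delta]$.
- *Proportionality.* For both keywords, $n_q/F=1/2=m_q/m$. □

Theorem 1 of [7] asserts this impossibility for every $\alpha<1$, $\beta<1$, $\gamma>1$ and some $\delta>1$, so it is a special case. The ambiguity here relies neither on ties nor on renaming the keywords. As in the original construction, the two labelings induce different partitions of the domains and give different importance values.

### 2.2 The List Annotation Problem

Fix $0<\theta\le1$. Given $f$ and the parameters, we must output a list $L_p\subseteq Q$ for every domain $p$. Two requirements apply to each domain $p$ whose keyword $q=I(p)$ has $s_{qq}>\theta$.

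**Completeness.** The list $L_p$ contains $q$.

**Soundness with threshold $T$.** Every $r\in L_p$ has $s_{rq}>T$.

We want $T$ to be large and the *average size* $\frac1m\sum_{p\in P}|L_p|$ to be small.

## 3. ALGORITHM

We use the two filters of [7], leaving the cutoff $\tau$ of the second as a parameter. With $t=\alpha\beta\theta F/m$, define
$$L_p^1=\{r: f_{rp}>t\},\qquad L_p^2=\Big\{r: a_{rp}\ge\tau\max_{u\in Q}a_{up}\Big\},\qquad L_p=L_p^1\cap L_p^2.$$

**THEOREM 2.** *Assume $(\alpha,\delta)$-uniformity and $(\beta,\gamma)$-proportionality, and let $0<\tau\le\alpha\theta/\delta$. Then the lists $L_p^1$ are complete and have average size at most $1/(\alpha\beta\theta)$. The lists $L_p^2$ are complete, and sound with threshold $\tau^2$. Consequently, the lists $L_p$ have all three guarantees.*

PROOF. The entries of $f$ sum to $F$, so at most $F/t=m/(\alpha\beta\theta)$ of them exceed $t$. This is the size bound.

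Now let $q=I(p)$ and $s_{qq}>\theta$. By (1),
$$m_q\,a_{qp}>\alpha\theta\qquad\text{and}\qquad m_q\,a_{rp}\le\delta s_{rq}\quad\text{for all }r.\tag{3}$$
The first inequality and (2) give $f_{qp}>\alpha\theta n_q/m_q\ge t$, so $q\in L_p^1$. Dividing the second inequality by the first cancels $m_q$ and gives
$$\tau\,\frac{a_{rp}}{a_{qp}}<s_{rq}\qquad\text{whenever }a_{rp}>0.\tag{4}$$
Since $s_{rq}\le1$, this shows that $a_{qp}\ge\tau a_{rp}$ for all $r$, so $q\in L_p^2$. If $r\in L_p^2$, then $a_{rp}/a_{qp}\ge\tau$, so (4) gives $s_{rq}>\tau^2$. □

**Recovering the original statements.** In [7], the first list consists of the keywords $r$ with $g_{rp}=f_{rp}m/F>\alpha\beta\theta$. This is our $L_p^1$. The second consists of those with $h_{rp}/\max_u h_{up}\ge\alpha\beta\theta/(\gamma\delta)$, where $h_{rp}=g_{rp}/n_r=(m/F)a_{rp}$. This is our $L_p^2$ with
$$\tau=\frac{\alpha\beta\theta}{\gamma\delta},$$
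a permitted value because $\beta\le\gamma$. Theorem 2 therefore gives Theorems 2–5 of [7] for the very same lists, without the factor $\gamma$ in the size bound. Choosing $\tau=\alpha\theta/\delta$ instead gives the soundness threshold $(\alpha\theta/\delta)^2$.

**The importance hypothesis.** The printed statement of [7, Theorem 5] leaves the hypothesis on $s_{qq}$ implicit. It is part of the definition of soundness there, and the proof there begins by invoking $s_{qq}\ge\theta$. In the boundary case $s_{qq}=\theta$, our argument for $L_p^2$ holds with weak inequalities and gives $s_{rq}\ge\tau^2$, which is the conclusion of that theorem. The hypothesis cannot be dropped: for the all-ones $n\times n$ matrix and a bijective labeling, $L_p^2=Q$ while every similarity is $1/n$.

## 4. EXTENSION: STREAMING MODEL

Suppose the weighted (keyword, domain) pairs arrive in a stream. Following [7], we replace $f$ by the estimates of a Misra–Gries summary [6], here in a weighted form (see [1]). Fix $0<S<1$ and let $k=\lfloor m/(S\alpha\beta\theta)\rfloor$. We store the $n$ totals $n_q$ exactly, and keep at most $k$ pair counters between updates.

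When a pair arrives, add its weight to its counter, creating the counter if necessary. If there are now $k+1$ counters, subtract the smallest value from all of them and delete those that reach zero. At the end of the stream, discard the counters below $(1-S)t$.

Let $f'_{rp}$ be the remaining counter for $(r,p)$, or zero if there is none. Put $L_p^1=\{r:f'_{rp}>0\}$, define $L_p^2$ as before with $a'_{rp}=f'_{rp}/n_r$ in place of $a_{rp}$, and output the intersection.

**THEOREM 3.** *Assume $(\alpha,\delta)$-uniformity and $(\beta,\gamma)$-proportionality, and let $0<\tau\le(1-S)\alpha\theta/\delta$. Every pair with $f_{rp}\ge t$ is retained and has $f'_{rp}\ge(1-S)f_{rp}$. The lists $L_p^1$ are complete and have average size at most*
$$\min\left(\frac1{S\alpha\beta\theta},\ \frac1{(1-S)\alpha\beta\theta}\right).$$
*The lists $L_p^2$ are complete, and sound with threshold $\tau^2$.*

PROOF. Clearly $0\le f'\le f$. Subtracting $d$ from every counter removes total weight $(k+1)d$. The values $d$ therefore sum to at most $F/(k+1)<St$, and no pair loses more than this during the stream. A pair with $f_{rp}\ge t$ thus ends with a counter above $f_{rp}-St\ge(1-S)f_{rp}\ge(1-S)t$, and is retained.

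At most $k$ pairs are retained, and each has frequency at least $(1-S)t$. These two facts give the two size bounds.

Let $q=I(p)$ and $s_{qq}>\theta$. We showed in Theorem 2 that $f_{qp}>t$, so $q\in L_p^1$ and $a'_{qp}\ge(1-S)a_{qp}$. Since $a'\le a$, both inequalities in (3) hold for $a'$ with $(1-S)\alpha$ in place of $\alpha$. Hence (4) holds for $a'$, and it gives completeness and soundness of $L_p^2$ as before. □

Taking $\tau=(1-S)\alpha\beta\theta/(\gamma\delta)$ gives the guarantees of [7, Theorems 8–10].

## 5. RELATED WORK

The closest work is that of Panigrahi and Gollapudi [7], to whom the model, the two filters and the use of heavy hitters are due. Their impossibility proof also exhibits one two-keyword matrix with two valid labelings. Our contribution is a matrix and a pair of labelings for which the verification is immediate. Our proof of Theorem 2 streamlines theirs: the completeness argument for $L_p^1$ is the same, and (4) takes the place of their Equation (5) and the two estimates drawn from it. We know of no other proofs of these results.

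Later work in commerce search applies the method. Gollapudi et al. [5] use a similar approach to obtain distances between attribute values for query rewriting. Gollapudi, Ieong and Kannan [4] label domains from browse trails in order to interpret query terms that match no catalog attribute, and refer to [7] for the accuracy of the counts.

Ambiguity of hidden labels is familiar in latent block models, where parameters are identifiable at best up to a permutation of the labels; see, for example, Brault et al. [2]. Positive bias as defined in [7] allows ties, so the literal impossibility statement already follows from such a permutation: take the all-ones $2\times2$ matrix with its two bijective labelings. Theorem 1 uses four domains in order to obtain strict bias and different partitions as well.

The summary in Section 4 and its error analysis are standard. They originate with Misra and Gries [6] and are surveyed by Cormode and Hadjieleftheriou [3]. Weighted updates are treated by Berinde et al. [1].

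## 6. CONCLUSION

In the model with one keyword per domain, both parts of the annotation result of [7] have short explanations. Exact labels cannot always be recovered because two domains with nearly equal traffic can trade labels. Under uniformity and proportionality, good lists can be recovered for important keywords because few entries are large, and because comparing two keywords at one domain eliminates the unknown class size.
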